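# Unsupervised Support Vector Machines with Limited Discard and Norm Budgets: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsupervised support vector machine (SVM) seeks a hyperplane far from all data points, so its margin is set by the single worst point. Karnin et al. showed that an efficient algorithm reaches $\gamma$ times the optimal margin after discarding a $3\gamma$ fraction of the points. The best possible exchange rate was unknown, and their guarantee does not cover non-separable data. We prove that the largest fraction that can be retained in polynomial time is exactly $2Q(\gamma)$, where $Q$ is the standard Gaussian tail, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With an $\eta$ fraction of adversarial outliers, the threshold is $2Q(\gamma)-\kappa(\gamma)\eta-O_\gamma(\eta^2)$ for an explicit $\kappa(\gamma)$. For $\eta\le\gamma/4$, the second-order term disappears when the norm constraint holds on average. We then determine the whole approximation curve for every bounded decreasing loss that is convex in the squared margin, including the hinge and entropy losses. For the usual soft-margin objective with small optimum $c$, the best value attainable in polynomial time is $(\tfrac32+o(1))(c/\pi)^{1/3}$. Finally, no such trade-off exists once labeled points must be classified correctly.

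**Index Terms:** Maximum margin clustering, furthest hyperplane problem, outliers, semidefinite programming, hardness of approximation.

## I. Introduction

A standard way to learn from unlabeled data is to place the decision boundary where there are few points. Maximum margin clustering [1], transductive SVMs [2], [3], low-density separation [4] and entropy minimization [5] all follow this principle. The resulting objectives are non-convex. They are solved in practice by local search or semidefinite programming (SDP), usually without a worst-case guarantee.

Karnin, Liberty, Lovett, Schwartz and Weinstein [6] began the rigorous study of the basic case, the furthest hyperplane problem. It asks for a unit vector $w$ maximizing $\min_i|\langle w,x_i\rangle|$. They excluded an approximation scheme and conjectured that no constant factor is achievable. They also showed that discarding points helps: $\gamma$ times the optimal margin can be reached efficiently on a $1-3\gamma$ fraction of the data.

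To our knowledge, this is still the best published trade-off, and it leaves two questions open. First, the hardness result of [6] concerns margins close to the optimum, so it does not say how many points must be discarded for a given $\gamma$. Second, the algorithm needs a hyperplane that clears every point, although, as [6] remarks, the non-separable setting is more common.

A worst-participant bottleneck also arises in over-the-air federated learning, where all signals are aligned to the amplitude that the weakest scheduled device can afford. Yan et al. [7] observed that the best schedule of each size consists of the devices above a threshold. The search over subsets thus becomes a single curve relating the number of participants to the aligned amplitude, which they optimize under peak and sum power budgets. Their channel gains are fixed. With receive beamforming [8], the gains become $|\langle w,x_i\rangle|$, which are the margins of an unsupervised SVM. We adopt the threshold description of [7] and ask which curves can be realized by an efficiently computable $w$.

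Our tools have the following origins. Gaussian rounding for this problem appears in [6] and, earlier, in Luo et al. [9]. Our reduction uses the subspace of Guruswami et al. [10], in the form given by Briët, Regev and Saket [11]. That subspace has been used to control a single moment of a linear image [11], [12]. We use it to control the entire margin distribution, with several types of points sharing the same variables. Our removal of large eigenvalues serves the same purpose as conditioning in [13], and the notion of an approximation curve follows the work on Max-Cut in [14].

Our contributions are as follows.

- We show that it is NP-hard to distinguish data with a prescribed margin distribution in one direction from data whose margins look like a Gaussian scale mixture in every direction (Theorem 1).
- We settle the trade-off of [6]. The optimal discarded fraction is $1-2Q(\gamma)\approx0.798\gamma$ for small $\gamma$. We also find the exact first-order cost of outliers (Theorem 2).
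- For non-separable data, we give matching algorithms and hardness results for all losses in a broad class (Theorem 3). We derive a cube-root law for the regularized hinge objective (Theorem 4).
- We show that hard label constraints destroy the trade-off (Theorem 5).

### A. Organization

Section II sets up the model. Section III analyzes margin distributions from the hardness side and the rounding side. Section IV combines the two to obtain the thresholds, Section V evaluates them, and Section VI concludes. Longer proofs are in the appendices.

## II. Model and Preliminaries

The input is a multiset $x_1,\dots,x_n\in\mathbb Q^d$, and hyperplanes pass through the origin. This also covers hyperplanes constrained to pass through the centroid, because the data can be centered and our hard unlabeled instances are symmetric. Throughout, $Z\sim\mathcal N(0,1)$, $\varphi$ is its density, and $Q(z)=\Pr[Z\ge z]$.

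### A. Margin Profiles and Losses

The *margin profile* of $w\in\mathbb R^d$ is
$$k(w,r)=\tfrac1n\,\big|\{i:|\langle w,x_i\rangle|\ge r\}\big|,\qquad r>0 .$$

**Definition 1.** A loss $\ell:[0,\infty]\to[0,1]$ is *admissible* if it is continuous, non-increasing, convex and efficiently evaluable, with $\ell(\infty)=0$. It is applied to the squared margin:
$$\mathcal L(w)=\tfrac1n\sum_i\ell(\langle w,x_i\rangle^2).$$

The hinge loss $(1-\sqrt s)_+$, its square, and the loss $e^{-3s}$ of [4] are admissible. So is the binary entropy of a logistic prediction [5], whose derivative in $s$ is a negative multiple of the logistic density at $\sqrt s$.

The first part of the next lemma is the scheduling rule of [7, Lemma 3].

**Lemma 1.** Some $j$ points all have margin at least $r$ under $w$ if and only if $k(w,r)\ge j/n$. Moreover,
$$\mathcal L(w)=\int_0^\infty(1-k(w,r))\,d\vartheta(r),\tag{1}$$
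where $\vartheta$ is the atomless measure with $\vartheta((r,\infty))=\ell(r^2)$.

*Proof:* Among sets of size $j$, the minimum margin is largest for the $j$ largest margins. For (1), average the identity $\ell(y^2)=\int\mathbf 1\{|y|<r\}\,d\vartheta(r)$ over the points. ∎

It therefore suffices to understand which profiles can be attained.

### B. Discard and Norm Budgets

**Definition 2.** An instance is *$\eta$-separable* if some unit vector $w^*$ has $k(w^*,1)\ge1-\eta$.

The promised margin is supplied with the instance and has been scaled to $1$. We consider two constraints on the output $w$ of a randomized algorithm.

*1) Peak budget:* $\|w\|\le1$ always. This is the setting of [6].

*2) Average budget:* $\mathbb E\|w\|^2\le1$. This is the relevant constraint when $\|w\|^2$ is a regularizer.

For $\gamma\in(0,1)$, let $p_{\rm peak}(\gamma,\eta)$ be the supremum of all $p$ for which some randomized polynomial-time algorithm obeys the peak budget and achieves $\mathbb E\,k(w,\gamma)\ge p$ on every $\eta$-separable instance. Define $p_{\rm avg}(\gamma,\eta)$ in the same way. Clearly $p_{\rm peak}\le p_{\rm avg}$. Under the peak budget, repetition turns a guarantee in expectation into one with high probability, at an arbitrarily small loss.

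The loss, the trade-off parameters and all accuracies are constants. Convex programs are solved to a prescribed additive accuracy by the ellipsoid method. As usual, we describe eigendecomposition and Gaussian sampling in exact arithmetic.

### C. Smooth Label Cover

An instance consists of a regular graph $(V,E)$ with maps $\pi_{eu},\pi_{ev}:[R]\to[R']$ for every edge $e=(u,v)$. A labeling $A:V\to[R]$ satisfies $e$ if $\pi_{eu}(A(u))=\pi_{ev}(A(v))$.

**Fact 1** ([10], as stated in [11, Theorem 2.1]). For all $\zeta,\varsigma>0$ there are integers $R,R'$ depending on $(\zeta,\varsigma)$, and $t$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish fully satisfiable instances from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:

1. for every $v$ and $i\ne j$, a random edge $e$ at $v$ has $\pi_{ev}(i)=\pi_{ev}(j)$ with probability at most $\varsigma$;
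2. every preimage $\pi_{ev}^{-1}(j)$ has at most $t$ elements;
3. every set of $\delta|V|$ vertices spans at least $(\delta^2/2)|E|$ edges.

## III. Hardness and Rounding Analysis of Margin Profiles

### A. Hardness Analysis

The following lemma is implicit in [10], [11]. We include a proof because we need it without any normalization of $a$.

**Lemma 2.** For all $\beta,M,\delta>0$ there is a constant $R$ such that, given a rational subspace $\mathcal H\subseteq(\mathbb R^R)^V$, it is NP-hard to distinguish the following cases.

- YES: For some $a\in\mathcal H$, every block $a_v$ is a standard basis vector.
- NO: For every $a\in\mathcal H$, fewer than $\delta|V|$ blocks satisfy both $\|a_v\|_\infty>\beta$ and $\|a_v\|_2\le M$.

*Proof:* See Appendix A. ∎

Fix symmetric, finitely supported random variables $\xi_1,\dots,\xi_J$ with rational values and probabilities, and rational weights $p_1,\dots,p_J$ summing to one. We call these variables *types*. Let $\xi$ be their mixture, and let $S$ equal $s_j=\mathbb E\xi_j^2$ with probability $p_j$.

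**Theorem 1.** For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases for a point set.

- YES: Some unit $w$ has $k(w,r)=\Pr[|\xi|\ge r]$ for all $r>0$.
- NO: For every $w\in\mathbb R^d$ there is a random variable $T\ge0$ with $\mathbb ET\le\|w\|^2$ such that, for independent $S,T,Z$,
$$\Big|k(w,r)-\Pr\big[\sqrt{ST}\,|Z|\ge r\big]\Big|\le\varepsilon(1+\|w\|^2)\qquad\text{for all }r\ge\varepsilon.\tag{2}$$

*Proof:* See Appendix B. ∎

The independence of $T$ and $S$ is essential. A hyperplane may spread its norm unevenly over the instance, but it cannot favor one type over another. Combining (1) and (2), every admissible loss satisfies, in the NO case,
$$\mathcal L(w)\ge\mathbb E\,\ell(STZ^2)-\varepsilon(1+\|w\|^2)-\big(\ell(0)-\ell(\varepsilon^2)\big).\tag{3}$$

### B. Rounding Analysis

*1) Hard margins.* Fix $\gamma\in(0,1)$. Define $f(s)=2Q(\gamma/\sqrt s)$ and $f(0)=0$. With $z=\gamma/\sqrt s$,
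$$f'(s)=\frac{z\varphi(z)}{s},\qquad f''(s)=\frac{z(z^2-3)\varphi(z)}{2s^2}.\tag{4}$$
Thus $f$ is increasing, convex on $[0,\gamma^2/3]$, and concave afterwards.

For $G\sim\mathcal N(0,W)$, a point $x$ satisfies $|\langle G,x\rangle|\ge\gamma$ with probability $f(x^\top Wx)$. The peak budget forces us to divide by $\|G\|$, which need not be concentrated and is correlated with $\langle G,x\rangle$. The next lemma describes the effect.

**Lemma 3.** Let $W\succeq0$ have trace one and largest eigenvalue $\lambda$, and let $G\sim\mathcal N(0,W)$. Put $s=x^\top Wx$ and $P_x=\Pr[|\langle G,x\rangle|\ge\gamma\|G\|]$. There is $c_\gamma>0$, depending only on $\gamma$, such that:

1. $P_x\ge f(s)$ if $s>\gamma^2$;
2. $P_x\ge f(s)-\lambda$ for every $s$;
3. $P_x\ge f(s)+c_\gamma\lambda^2$ if $(1+\gamma^2)/2\le s\le1$.

*Proof:* See Appendix C. ∎

Normalization can hurt weak points only when $\lambda$ is large, and in that case it helps the strong points.

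*2) Soft margins.* For an admissible loss, let $\tilde\ell(s)=\mathbb E\,\ell(sZ^2)$. This function is continuous on $[0,\infty]$. Among Gaussians with a given second moment, the centered one has the largest loss.

**Lemma 4.** If $Y\sim\mathcal N(b,\sigma^2)$, then $\mathbb E\,\ell(Y^2)\le\tilde\ell(b^2+\sigma^2)$.

*Proof:* The case $b=0$ is trivial, and the case $\sigma=0$ is Jensen's inequality. Otherwise we use the crossing argument of [15]. Let $s=b^2+\sigma^2$, and let $g_1,g_2$ be the densities of $Y^2$ and $sZ^2$. Up to a constant factor,
$$\frac{g_1(t)}{g_2(t)}=\cosh\Big(\frac{b\sqrt t}{\sigma^2}\Big)\exp\Big(-\frac t2\Big(\frac1{\sigma^2}-\frac1s\Big)\Big).$$
This ratio tends to zero at infinity. It is log-concave in $t$, because $\tanh(y)/y$ decreases. Hence the set where it is at least one is a bounded interval $[t_1,t_2]$, and $t_1<t_2$ since both densities integrate to one.

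Let $h$ be the affine function that agrees with $\ell$ at $t_1$ and $t_2$. By convexity, $(\ell-h)(g_1-g_2)\le0$ everywhere. The two densities have the same mass and mean, so $\int h(g_1-g_2)=0$. The claim follows. ∎

## IV. Optimal Trade-offs with Limited Budgets

### A. Optimal Discarding of Points

Define
$$\kappa(\gamma)=\max_{0\le s<1}\frac{f(1)-f(s)}{1-s},\qquad\Psi(\gamma,\eta)=2Q(\gamma)-\kappa(\gamma)\eta.$$
The quotient is non-increasing on $[\gamma^2/3,1)$ by concavity, and its derivative at $0$ is $f(1)>0$. The maximum is therefore attained at some $s_0\in(0,\gamma^2/3]$, and $\kappa(\gamma)>2Q(\gamma)$.

The hard instance will mix two types. The following lemma shows that an uneven allocation of norm does not help on this mixture.

**Lemma 5.** Let $0\le\eta\le\gamma/4$, $q=\eta/(1-s_0)$, and $F(t)=(1-q)f(t)+qf(s_0t)$. Then $F(1)=\Psi(\gamma,\eta)$, and
$$F(t)\le F(1)+F'(1)(t-1)\qquad\text{for all }t\ge0.$$

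*Proof:* See Appendix D. ∎

**Theorem 2.** Let $\gamma\in(0,1)$. The following hold, where the upper bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

(a) $p_{\rm peak}(\gamma,0)=p_{\rm avg}(\gamma,0)=2Q(\gamma)$.

(b) There is a constant $C_\gamma$ such that, for $\eta\le\gamma/4$,
$$p_{\rm avg}(\gamma,\eta)=\Psi(\gamma,\eta),\qquad\Psi(\gamma,\eta)-C_\gamma\eta^2\le p_{\rm peak}(\gamma,\eta)\le\Psi(\gamma,\eta).$$

(c) For every $\eta\in[0,1)$,
$$\Big(1-\frac{\eta}{1-\gamma^2}\Big)2Q(\gamma)\le p_{\rm peak}(\gamma,\eta)\le p_{\rm avg}(\gamma,\eta)\le(1-\eta)\,2Q(\gamma).$$

*Proof:* Part (a) is the case $\eta=0$ of (b).

*Algorithms.* Consider the relaxation
$$\mathbf{P1.}\qquad\min_W\ \tfrac1n\sum_i(1-x_i^\top Wx_i)_+\qquad\text{s.t. }W\succeq0,\ \operatorname{tr}W=1.$$
The matrix $w^*w^{*\top}$ has value at most $\eta$. For any fixed $\eta'>\eta$, we can thus find $W$ of value at most $\eta'$. Put $\sigma_i=\min\{1,x_i^\top Wx_i\}$ and draw $G\sim\mathcal N(0,W)$. Then $\mathbb E\|G\|^2=1$, and the definition of $\kappa$ gives
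$$\mathbb E\,k(G,\gamma)\ge\tfrac1n\sum_if(\sigma_i)\ge\Psi(\gamma,\eta').$$
Letting $\eta'\downarrow\eta$ proves $p_{\rm avg}\ge\Psi$.

Under the peak budget, output $w=G/\|G\|$. Shrinking a point only decreases $P_x$, so Lemma 3 applies with $s=\sigma_i$. Let $b$ be the fraction of points with $\sigma_i<(1+\gamma^2)/2$. Markov's inequality gives $b\le2\eta'/(1-\gamma^2)$. Parts 2 and 3 of Lemma 3 give
$$\mathbb E\,k(w,\gamma)\ge\Psi(\gamma,\eta')-b\lambda+(1-b)c_\gamma\lambda^2 .$$
The last two terms sum to at least $-b^2/(2c_\gamma)$ if $b\le\frac12$, and to at least $-1\ge-4b^2$ otherwise. This proves the lower bounds in (b).

For (c), part 1 of Lemma 3 and the concavity of $f$ on $[\gamma^2,1]$ give
$$P_{x_i}\ge f(1)\,\frac{\sigma_i-\gamma^2}{1-\gamma^2}.$$
This also holds trivially when $\sigma_i\le\gamma^2$. Averaging over $i$ gives the lower bound.

*Hardness.* Fix $\varepsilon\in(0,\gamma)$ and apply Theorem 1 with two types.

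- With weight $1-q$, the type is uniform on $\{\pm1\}$.
- With weight $q$, the type equals $0$ with probability $1-s_0$ and is uniform on $\{\pm1\}$ otherwise.

To make the parameters rational, decrease $q$ and increase $s_0$ slightly. Since $sf'(s)\le\varphi(1)$, this can be done while changing $F$ by at most $\varepsilon$ uniformly.

YES instances are $\eta$-separable, because $q(1-s_0)\le\eta$. In a NO instance, (2) and Lemma 5 show that every $w$ satisfies
$$k(w,\gamma)\le\mathbb EF(T)+\varepsilon(2+\|w\|^2)\le\Psi+3\varepsilon+\nu(\|w\|^2-1),\qquad\nu=F'(1)+\varepsilon.\tag{5}$$

Suppose an algorithm achieved $\Psi+4\varepsilon$ under the average budget, and consider the statistic $k(w,\gamma)-\nu(\|w\|^2-1)$. It is always at most $1+\nu$. Its mean is at least $\Psi+4\varepsilon$ on YES instances, so it exceeds $\Psi+3.5\varepsilon$ with constant probability. By (5), this never happens on NO instances. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

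For (c), let the second type be identically zero, with weight $\eta$. Then $F=(1-\eta)f$, which lies below its tangent at $1$ by the case $q=0$ of Lemma 5. The same argument applies. ∎

Since $\kappa(\gamma)>2Q(\gamma)$, well-placed outliers do strictly more harm than points at the origin. The worst outliers hide a small proportion $s_0$ of perfectly separated points among them.

**Remark 1.** The reduction is deterministic, so (5) excludes better deterministic algorithms unless $\mathrm P=\mathrm{NP}$. Since $2Q(\gamma)<1$, it implies in particular the constant-factor inapproximability conjectured in [6].

### B. Optimal Soft-Margin Clustering

We now drop separability. For an admissible loss, let $\mathrm{OPT}=\min_{\|w\|\le1}\mathcal L(w)$. For $c\in[0,1]$, define
$$\Gamma_\ell(c)=\max\big\{\mathbb E\,\tilde\ell(S):\ S\text{ a random variable in }[0,\infty],\ \mathbb E\,\ell(S)\le c\big\}.$$
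The laws on $[0,\infty]$ form a weakly compact set. Hence the maximum exists, and the non-decreasing function $\Gamma_\ell$ is right-continuous.

For a general loss, we first make the norm of the Gaussian sample concentrate. Fix $\omega\in(0,1)$ and $\delta=\omega^3/4$. Let $L(W)=\frac1n\sum_i\ell(x_i^\top Wx_i)$, which is convex in $W$. For a center $m\in\mathbb R^d$, consider the convex program
$$\mathbf{P2}(m).\qquad\min_{\mu,W}\ \max\{L(W),c\}+\omega\|D\|_F^2\qquad\text{s.t. }W\succeq\mu\mu^\top,\ \operatorname{tr}W\le1,$$
where $D=W-\mu m^\top-m\mu^\top+mm^\top$.

> **Algorithm 1: Soft-margin clustering under the peak budget**
>
> 1. Explore a tree of centers rooted at $m=0$, to depth $\lceil36/\delta^2\rceil$, ignoring centers with $\|m\|>2$.
> 2. At center $m$, solve $\mathbf{P2}(m)$ to additive accuracy $\omega\delta^4/400$.
> 3. If $L(W)\le c+2\omega$ and $\|D\|_F\le\delta$, draw $G\sim\mathcal N(\mu,W-\mu\mu^\top)$, return $w=G/\max\{1,\|G\|\}$, and stop.
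> 4. Otherwise, diagonalize $D$. The children of $m$ are $m\pm(\delta/6)u$, for each vector $u$ of the orthonormal eigenbasis with eigenvalue at least $\delta^2/4$.

**Lemma 6.** If $\mathrm{OPT}\le c$, Algorithm 1 returns a vector after solving a number of convex programs bounded by a function of $\omega$ alone.

*Proof:* See Appendix E. ∎

**Theorem 3.** Let $\ell$ be admissible, let $c\in[0,1]$ be rational, and let $\varepsilon>0$.

(a) If $\mathrm{OPT}\le c$, a randomized polynomial-time algorithm finds $w$ with $\|w\|\le1$ and $\mathbb E\,\mathcal L(w)\le\Gamma_\ell(c)+\varepsilon$.

(b) It is NP-hard to distinguish $\mathrm{OPT}\le c+\varepsilon$ from $\mathrm{OPT}\ge\Gamma_\ell(c)-\varepsilon$, whenever $c+\varepsilon<\Gamma_\ell(c)-\varepsilon$.

*Proof:* (a) Consider the center at which Algorithm 1 stops. The covariance $\Sigma=W-\mu\mu^\top$ equals $D-(\mu-m)(\mu-m)^\top$, so $\Sigma\preceq\delta I$. Therefore
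$$\mathbb E\|G\|^2\le1,\qquad\operatorname{Var}\|G\|^2=2\operatorname{tr}\Sigma^2+4\mu^\top\Sigma\mu\le4\delta=\omega^3 .$$
By Chebyshev's inequality, $\|G\|^2\le1+\omega$ except with probability $\omega$. Convexity gives $\ell(t/(1+\omega))\le\ell(t)+\omega$. The Gaussian variable $\langle G,x_i\rangle$ has second moment $x_i^\top Wx_i$, so Lemma 4 yields
$$\mathbb E\,\mathcal L(w)\le\tfrac1n\sum_i\tilde\ell(x_i^\top Wx_i)+2\omega\le\Gamma_\ell(\min\{1,c+2\omega\})+2\omega.$$
By right-continuity, a sufficiently small $\omega$ proves (a).

(b) Take a law attaining $\Gamma_\ell(c)$. Approximate it by the law of a finite, finitely supported $S$ with rational probabilities and rational square roots, changing both expectations by at most $\varepsilon/2$. Apply Theorem 1 with types uniform on $\{\pm\sqrt{s_j}\}$.

In the YES case, $\mathrm{OPT}\le\mathbb E\,\ell(S)\le c+\varepsilon$. In the NO case, $\|w\|\le1$ gives $\mathbb ET\le1$. Jensen's inequality in $T$ and monotonicity then give $\mathbb E\,\ell(STZ^2)\ge\mathbb E\,\tilde\ell(S)$. Now use (3), with a sufficiently small accuracy parameter in Theorem 1. ∎

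To evaluate the curve for the hinge loss, let $H(\rho)=\mathbb E(1-\rho|Z|)_+$.

**Corollary 1.** For the hinge loss, $\Gamma_\ell(c)=c+(1-c)H(1)$, where $H(1)=0.3687\ldots$

*Proof:* The function $H$ is convex and non-increasing, with $H(0)=1$. Hence, for all $\rho,s\ge0$,
$$H(\rho\sqrt s)\le H(\rho)+(1-H(\rho))(1-\sqrt s)_+,\tag{6}$$
with equality at $s\in\{0,1\}$. Setting $\rho=1$ gives the upper bound. It is attained when $S=0$ with probability $c$ and $S=1$ otherwise. ∎

### C. The Regularized Objective

In practice the norm is usually penalized. After the regularization constant is absorbed into the scale of the data, the problem reads
$$\mathbf{P3.}\qquad\min_{w\in\mathbb R^d}\ \|w\|^2+\tfrac1n\sum_i(1-|\langle w,x_i\rangle|)_+ .$$
Define $\Lambda(c)=\min_{\rho\ge0}\{c\rho^2+H(\rho)\}$ for $c>0$.

**Theorem 4.** Let $0<c\le0.15$, and let $\varepsilon>0$ be sufficiently small. If the optimum of $\mathbf{P3}$ is at most $c$, a randomized polynomial-time algorithm achieves expected value at most $\Lambda(c)+\varepsilon$. It is NP-hard to distinguish optimum at most $c$ from optimum at least $\Lambda(c)-\varepsilon$. As $c\to0$,
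$$\Lambda(c)=\big(\tfrac32+o(1)\big)(c/\pi)^{1/3}.$$

*Proof:* The convex function $c\rho^2+H(\rho)$ has derivative $2c-2(\varphi(0)-\varphi(1))<0$ at $\rho=1$. Its minimizer $\rho$ therefore exceeds $1$.

Let $L$ be as in Section IV-B, for the hinge loss. Minimize $\operatorname{tr}W+L(W)$ over $W\succeq0$ with $\operatorname{tr}W\le1$, obtaining a value at most $c+\varepsilon/\rho^2$. Output $\rho G$ with $G\sim\mathcal N(0,W)$. By (6) and $\rho\ge1$, the expected objective is at most
$$\rho^2\operatorname{tr}W+H(\rho)+L(W)\le\rho^2\big(\operatorname{tr}W+L(W)\big)+H(\rho)\le\Lambda(c)+\varepsilon.$$

For hardness, apply Theorem 1 with accuracy $\varepsilon'$ and the single type uniform on $\{\pm1\}$. Divide the points by a rational $b\le\sqrt c$. At the vector $bw$, the new objective equals $b^2\|w\|^2+\mathcal L(w)$, where $\mathcal L$ refers to the original points. In the YES case its minimum is at most $b^2\le c$. In the NO case, for $\varepsilon'<b^2$, (3) bounds it below by
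$$\mathbb E\big[(b^2-\varepsilon')T+H(\sqrt T)\big]-2\varepsilon'\ge\Lambda(b^2-\varepsilon')-2\varepsilon'.$$
The function $\Lambda$ is concave, hence continuous on $(0,\infty)$. It remains to take $b$ close to $\sqrt c$ and $\varepsilon'$ small.

Finally, $H$ is positive and $H(\rho)=(1+o(1))/(\rho\sqrt{2\pi})$ as $\rho\to\infty$. Minimizing $c\rho^2+1/(\rho\sqrt{2\pi})$ gives the stated asymptotics. ∎

### D. The Trade-off with Labeled Points

A hard-margin transductive SVM must also classify its labeled points correctly. These constraints are convex, yet they remove every guarantee of the kind proved above.

**Theorem 5.** For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases, even when at most an $\varepsilon$ fraction of the points is labeled.

- YES: Some unit $w$ classifies the labeled points correctly and has margin at least $1$ on all points.
- NO: Every unit $w$ that classifies the labeled points correctly has margin at least $\varepsilon$ on at most an $\varepsilon$ fraction of the unlabeled points.

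*Proof:* Use Lemma 2 with $M=4$, $\delta=\varepsilon/2$ and $\beta=\varepsilon^3/32$. Represent linear functionals of $a\in\mathcal H$ by points as in Appendix B, and add one coordinate $w_0$. The unlabeled points represent $2\langle a_v,z\rangle$ for all $v$ and all $z\in\{\pm1\}^R$. They are repeated equally often until the labeled fraction is at most $\varepsilon$. The labeled points are positive and represent
$$2(Ra_v(i)+w_0)\qquad\text{and}\qquad2\Big(2w_0-\sum_ia_v(i)\Big).$$

In the YES case of Lemma 2, take $w_0=1$. The resulting vector has norm $\sqrt2$, classifies the labeled points correctly, and has all margins at least $2$.

In the NO case, the label constraints force $w_0\ge0$ and
$$\|a_v\|_1=\sum_ia_v(i)+2\sum_i(-a_v(i))_+\le4w_0\le4.$$
By Lemma 2, all but an $\varepsilon/2$ fraction of the blocks have $\|a_v\|_\infty\le\beta$, and hence $\|a_v\|_2^2\le4\beta$. For these blocks, Chebyshev's inequality gives $\Pr_z[2|\langle a_v,z\rangle|\ge\varepsilon]\le16\beta/\varepsilon^2=\varepsilon/2$. ∎

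## V. Numerical Evaluation

The table evaluates the formulas of Theorem 2. No experiments are involved.

| Relative margin $\gamma$ | Retained fraction in [6] | Optimal fraction $2Q(\gamma)$ | Cost per outlier $\kappa(\gamma)$ |
|---|---|---|---|
| 0.1 | 0.700 | 0.920 | 0.921 |
| 0.3 | 0.100 | 0.764 | 0.770 |
| 0.5 | no guarantee | 0.617 | 0.632 |
| 0.8 | no guarantee | 0.424 | 0.458 |

The earlier bound becomes vacuous at $\gamma=1/3$. The optimal fraction stays above $0.317$ even as $\gamma$ approaches $1$.

## VI. Conclusion

Describing a hyperplane by its threshold profile leads to matching algorithms and hardness results for unsupervised SVMs. The thresholds are exact for discarding points from separable data, for every admissible loss on arbitrary data, and for the regularized hinge objective with optimum at most $0.15$.

Two gaps remain for hard margins with outliers. Under the peak budget, our bounds differ by $O_\gamma(\eta^2)$. For $\eta>\gamma/4$, we do not determine the exact threshold, and the bounds of Theorem 2(c) differ by at most $\eta\gamma^2/(1-\gamma^2)$.

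## Appendix A: Proof of Lemma 2

We follow [11, Section 3]. Put $N_1=16M^2/\beta^2$ and $\zeta=\delta^2/(4N_1^2)$. Take $t=t(\zeta)$ from Fact 1, and set $N_2=t^2N_1$ and $\varsigma=\delta^2/(4N_2^2)$. Let $\mathcal H$ consist of all $a$ such that
$$\sum_{i\in\pi_{eu}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)\qquad\text{for all }e=(u,v)\text{ and }j\in[R'].\tag{7}$$
The indicator vectors of a satisfying labeling obey (7). This proves the YES case.

Suppose that, for some $a\in\mathcal H$, the set $V_0$ of blocks with $\|a_v\|_\infty>\beta$ and $\|a_v\|_2\le M$ has size at least $\delta|V|$. For $v\in V_0$, define
$$I_v=\{i:|a_v(i)|\ge\beta/4\},\qquad I_v'=\{i:|a_v(i)|\ge\beta/(4t)\}.$$
Then $1\le|I_v|\le N_1$ and $|I'_v|\le N_2$.

Call an edge $e=(u,v)$ inside $V_0$ *good* if $\pi_{eu}$ is injective on $I'_u$ and $\pi_{ev}$ is injective on $I'_v$. By property 1 of Fact 1, the number of edges inside $V_0$ that are not good is at most
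$$\sum_v\deg(v)\,N_2^2\varsigma/2=\delta^2|E|/4.$$
By property 3, at least $\delta^2|E|/4$ edges are therefore good.

For a good edge, choose $i^*$ with $|a_u(i^*)|>\beta$ and put $j=\pi_{eu}(i^*)$. Every other term on the left of (7) is smaller than $\beta/(4t)$ in magnitude. By property 2, the sum has magnitude greater than $3\beta/4$. On the right, the terms outside $I'_v$ contribute at most $\beta/4$, and at most one term lies in $I'_v$. That term must exist and exceed $\beta/2$ in magnitude. Thus $j\in\pi_{eu}(I_u)\cap\pi_{ev}(I_v)$.

Label each $v\in V_0$ independently and uniformly from $I_v$. Each good edge is satisfied with probability at least $N_1^{-2}$. Some labeling then satisfies a $\zeta$ fraction of all edges, which is impossible in the NO case of Fact 1. ∎

## Appendix B: Proof of Theorem 1

Let $\bar s\ge1$ bound all $s_j$, and let $B\ge1$ bound $\mathbb E|\xi_j|^3/s_j^{3/2}$ over the types with $s_j>0$. Apply Lemma 2 with
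$$M=\varepsilon^{-1/2},\qquad\delta=\varepsilon/2,\qquad\beta=\frac{\varepsilon\sqrt{t_0}}{4B},\qquad\text{where }t_0=\frac{\varepsilon^3}{2\bar s}.$$

*Construction.* Let $N=|V|$, and let $\iota(a)$ be the concatenation of $N$ copies of $a/N$. Then $\|\iota(a)\|^2=\frac1N\sum_v\|a_v\|^2$. Every rational linear functional on $\mathcal H$ has the form $a\mapsto\langle\iota(a),x\rangle$ for a unique rational $x\in\iota(\mathcal H)$, computable in polynomial time.

Define a random vector $z\in\mathbb Q^R$ by drawing a type $j$ with probability $p_j$ and then drawing $R$ independent copies of $\xi_j$. For every $v$ and every value of $z$, include the point representing $a\mapsto\langle a_v,z\rangle$, with multiplicity proportional to the probability of that value. This creates a constant number of points per vertex.

Any $w$ projects orthogonally onto some $\iota(a)$ with $a\in\mathcal H$. For a uniformly random vertex $v$, we then have
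$$k(w,r)=\Pr_{v,z}[|\langle a_v,z\rangle|\ge r],\qquad\mathbb E_v\|a_v\|^2\le\|w\|^2.$$

*YES case.* If every $a_v$ is a basis vector, then $w=\iota(a)$ is a unit vector and $\langle a_v,z\rangle$ has the law of $\xi$.

*NO case.* Let $T=\|a_v\|^2$, which is independent of the type. Fix $r\ge\varepsilon$. For each block $v$ and type $j$, we compare
$$\Pr\big[|\langle a_v,z\rangle|\ge r\mid j\big]\qquad\text{with}\qquad\Pr\big[\sqrt{s_j}\,\|a_v\|\,|Z|\ge r\big].$$
Both vanish if $s_j=0$. Otherwise, every block falls into at least one of four classes.

1. Blocks with $\|a_v\|>M$ form a fraction of at most $\varepsilon\|w\|^2$, by Markov's inequality.
2. Blocks with $\|a_v\|\le M$ and $\|a_v\|_\infty>\beta$ form a fraction below $\varepsilon/2$, by Lemma 2.
3. If $\|a_v\|^2\le t_0$, both probabilities are at most $\bar st_0/\varepsilon^2=\varepsilon/2$.
4. If $\|a_v\|^2>t_0$ and $\|a_v\|_\infty\le\beta$, the Berry–Esseen theorem bounds their difference by
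$$2B\sum_i|a_v(i)|^3/\|a_v\|^3\le2B\beta/\sqrt{t_0}=\varepsilon/2.$$

Averaging over $v$ and $j$ gives (2). ∎

## Appendix C: Proof of Lemma 3

By padding, assume $d\ge2$. Let $\lambda=\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $W$, and put $v=W^{1/2}x$. For a standard Gaussian vector $g$,
$$P_x=\Pr[g^\top(vv^\top-\gamma^2W)g\ge0].$$
By interlacing for rank-one updates, the $d-1$ smallest eigenvalues of this matrix are $-\gamma^2\nu_j$, with $\lambda_{j+1}\le\nu_j\le\lambda_j$. Define
$$a=1-\sum_{j<d}\nu_j=\lambda_d+\sum_{j<d}(\lambda_j-\nu_j).$$
Then $0\le\lambda-\nu_1\le a\le\lambda$. The trace of the matrix is $s-\gamma^2$, so its remaining eigenvalue is $b=s-\gamma^2a$.

Let $\chi(y)=2Q(\sqrt y)$. Its derivatives are
$$\chi'(y)=-\frac{\varphi(\sqrt y)}{\sqrt y},\qquad\chi''(y)=\frac{(1+y)\varphi(\sqrt y)}{2y^{3/2}}.$$
Thus $\chi$ is decreasing and convex, and $\chi''$ is decreasing. If $b>0$, diagonalization and Jensen's inequality give
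$$P_x=\mathbb E\chi(Y)\ge\chi(y_0),\qquad Y=\frac{\gamma^2}{b}\sum_{j<d}\nu_jg_j^2,$$
where
$$y_0=\mathbb EY=\frac{\gamma^2(1-a)}{b}=\frac{\gamma^2}{s}-\frac{\gamma^2a(s-\gamma^2)}{sb}.\tag{8}$$

*Part 1.* If $s>\gamma^2$, then $b>0$ and $y_0\le\gamma^2/s$. Hence $P_x\ge f(s)$.

*Part 2.* We may assume $s\le\gamma^2$. Then $f(s)\le2Q(1)<\frac12$, so we may also assume $\lambda<\frac12$. Let $s'=b/(1-a)$. We have $P_x\ge f(s'_+)$, by (8) if $b>0$ and trivially otherwise. Moreover,
$$0\le s-s'=\frac{a(\gamma^2-s)}{1-a}\le2\gamma^2\lambda.$$
By (4), $f'\le\max_zz^3\varphi(z)/\gamma^2\le1/(2\gamma^2)$. Hence $P_x\ge f(s)-\lambda$.

*Part 3.* Here $0<b\le s\le1$ and $y_0\le\gamma^2/s\le1$.

Suppose first that $a\ge\lambda/2$. Then (8) gives $\gamma^2/s-y_0\ge\gamma^2(1-\gamma^2)\lambda/4$. Since $|\chi'|\ge\varphi(1)$ on $(0,1]$ and $\lambda\ge\lambda^2$, the claim follows.

Suppose now that $a<\lambda/2$. Then $y_0>0$ and $\nu_1>\lambda/2$, so the coefficient of $g_1^2$ in $Y$ is at least $\gamma^2\lambda/2$. The density of $g_1^2$ is decreasing, so any interval of length one has probability at most $\Pr[g_1^2\le1]<0.7$. Conditioning on the other coordinates gives
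$$\Pr\big[|Y-y_0|\ge\gamma^2\lambda/4\big]\ge0.3.$$
For all $y\ge0$,
$$\chi(y)\ge\chi(y_0)+\chi'(y_0)(y-y_0)+\tfrac12\chi''(2)\min\{(y-y_0)^2,1\}.$$
Taking expectations gives $P_x\ge f(s)+0.3\,\chi''(2)\gamma^4\lambda^2/32$. ∎

## Appendix D: Proof of Lemma 5

By the choice of $s_0$, we have $F(1)=f(1)-q\kappa(\gamma)(1-s_0)=\Psi(\gamma,\eta)$.

Put $u=\gamma/\sqrt{s_0}\ge\sqrt3$ and $h(t)=f(s_0t)=2Q(u/\sqrt t)$. Define
$$A(t)=f(1)+f'(1)(t-1)-f(t),\qquad B(t)=h(t)-h(1)-h'(1)(t-1).$$
We must show that $qB\le(1-q)A$. Since $s_0\le1/3$, we have $q\le3\gamma/8$ and $q/(1-q)\le3\gamma/5$. It therefore suffices to prove
$$A(t)\ge0\qquad\text{and}\qquad B(t)\le\frac5{3\gamma}A(t).\tag{9}$$

We use two numerical bounds:
$$\max_{z\ge0}z(z^2-3)\varphi(z)<0.15,\qquad\max_{z\ge0}z^5(z^2-3)\varphi(z)<6.7.$$
Differentiation shows that these maxima occur at $z^2=3+\sqrt6$ and $z^2=5+\sqrt{10}$, respectively.

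*1) The case $t\ge1$.* By (4), applied to $h$, we have $h''(t)\le0.075/t^2$. Hence $B(t)\le0.075(t-1-\ln t)$. Since $1-1/t\le\ln t$,
$$f'(t)/f'(1)=t^{-3/2}e^{\gamma^2(1-1/t)/2}\le1/t.$$
Also $f'(1)=\gamma\varphi(\gamma)\ge0.24\gamma$. Hence $A(t)\ge0.24\gamma(t-1-\ln t)$, and (9) holds.

*2) The case $0.4\le t\le1$.* With $z=u/\sqrt t$,
$$h''(t)=\frac{z^5(z^2-3)\varphi(z)}{2u^4}\le\frac{6.7}{18}.$$
Thus $B(t)\le0.187(1-t)^2$. With $y=t^{-1/2}\in[1,\sqrt{2.5}]$,
$$-f''(t)=\tfrac\gamma2y^5(3-\gamma^2y^2)\varphi(\gamma y)\ge\tfrac\gamma2y^5(3-y^2)\varphi(y).$$
The function $y^5(3-y^2)\varphi(y)$ is log-concave on this interval and exceeds $0.48$ at both endpoints. Thus $A(t)\ge0.12\gamma(1-t)^2$. Since $0.187/0.12<5/3$, (9) holds.

*3) The case $0\le t\le0.4$.* The function $B$ is convex on $[0,1]$, with $B(1)=B'(1)=0$. Hence
$$B(t)\le B(0)=u\varphi(u)-2Q(u).$$
The last expression has derivative $(3-u^2)\varphi(u)\le0$ in $u$, and its value at $u=\sqrt3$ is below $0.071$.

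The function $A$ is concave on $[0,\gamma^2/3]$ and non-increasing on $[\gamma^2/3,1]$. Hence $A(t)\ge\min\{A(0),A(0.4)\}$. We have
$$A(0)=2Q(\gamma)-\gamma\varphi(\gamma)\ge2Q(1)-\varphi(1)>0.075,$$
and case 2 gives $A(0.4)\ge0.0432\gamma$. Since $0.071/0.0432<5/3$, (9) holds. ∎

## Appendix E: Proof of Lemma 6

For feasible $(\mu,W)$, the matrix $D$ is the second moment of $G-m$, where $G\sim\mathcal N(\mu,W-\mu\mu^\top)$. Thus $D\succeq0$ and $\operatorname{tr}D\le(1+\|m\|)^2\le9$. Each center has at most $72/\delta^2$ children, so the size of the tree is bounded by a function of $\omega$.

Let $\|w^*\|\le1$ satisfy $\mathcal L(w^*)\le c$. Consider a center for which $e=w^*-m$ has norm at most one. The root is such a center, and no such center is ignored.

The pair $(w^*,w^*w^{*\top})$ is feasible for $\mathbf{P2}(m)$. Its matrix $D$ is $ee^\top$, so its value is at most $c+\omega$. The computed solution therefore has $L(W)\le c+2\omega$. If the algorithm does not stop at this center, then $\|D\|_F>\delta$.

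Move the computed solution a fraction $\tau=\delta^2/200$ of the way toward $(w^*,w^*w^{*\top})$. By convexity, the term $\max\{L,c\}$ does not increase. The solver's accuracy is $100\omega\tau^2$, so
$$\|D\|_F^2\le\|D+\tau(ee^\top-D)\|_F^2+100\tau^2.$$
Expanding and using $\|ee^\top-D\|_F\le10$, we obtain
$$e^\top De\ge\|D\|_F^2-100\tau>\delta^2/2.$$

Eigenvalues below $\delta^2/4$ contribute at most $\delta^2/4$ to $e^\top De$. The remaining eigenvalues sum to at most $9$. Hence one of their eigenvectors $u$ has $|\langle u,e\rangle|\ge\delta/6$. One of the two children $m'=m\pm(\delta/6)u$ then satisfies
$$\|w^*-m'\|^2\le\|e\|^2-\delta^2/36.$$
Starting from the root, this decrease can occur at most $36/\delta^2$ times. The tree therefore contains a center at which the algorithm stops. ∎
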